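# Optimal Stationary Scheduling for Strongly Convex Federated Learning with Stale Gradients over Large Unreliable Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how fast scheduling can make federated learning when the server averages the latest gradients of $K$ clients, with a constant step size and no momentum. Local losses are convex and smooth, their average is strongly convex with condition number $\kappa$, and gradients are exact. Each link works independently with probability $p$, and $N$ channels are available. If $K\ge\kappa$ and $\min\{N,pK\}$ exceeds a constant, a policy that favors recently served clients converges in $O(K/N+1/p+\sqrt{\kappa/p})$ rounds, times a logarithm. For large $\kappa$, in the large-network limit, no stationary data-independent policy improves the term $\sqrt{\kappa/p}$ in the worst case. In the same limit, policies that never favor fresh clients, such as random and age-based scheduling, need order $\kappa$. For Markov links without a scheduler, we find a threshold at mean burst length $3/2$. Above it, suitably long outages give Nesterov's $\sqrt\kappa$ rate, which is faster than over perfect links. Below it, the large-network rate is no better than that of gradient descent.**

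***Index Terms*—Federated learning, stale gradients, scheduling policy, acceleration, bursty links, converse bounds.**

## I. Introduction

In Federated Learning (FL) over a wireless network, only a few clients reach the server in each round. A common remedy is to store every client's latest gradient and move the model along their average. Feng *et al.* [1] analyze this scheme under link failures. They conclude that scheduling the stalest clients first speeds up training over reliable links, and that scheduling loses its value over poor ones.

That comparison involves two policies and upper bounds only. It leaves open which rate the *best* policy attains, and how this rate depends on reliability. We answer this question for strongly convex losses and stationary policies in large networks with enough bandwidth. Scheduling turns out to change the power of the condition number $\kappa$, provided that it favors the clients heard most recently.

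### A. Related Works

Scheduling for wireless FL was studied in [2], and age-based rules in [1], [3], [4]. The stored-gradient update is known as SAG [5], IAG [6] or MIFA [7], depending on how clients are selected. With one uniformly sampled client per round, it needs $O((K+\kappa)\log(1/\varepsilon))$ rounds [5]. A recent analysis covers cyclic and Markov sampling, with a bound proportional to $\kappa$ times the largest delay [8]. These bounds are all at least linear in $\kappa$.

Geometrically distributed staleness acts on average like heavy-ball momentum [9], [10]. This does not yield acceleration on general smooth strongly convex losses, because the heavy-ball method has non-convergent cycles [11]. For deterministic variants of that method, acceleration requires a gradient-correction coefficient of at least $1/2$ [12]. A fixed delay removes heavy-ball acceleration even on quadratics [13].

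The optimal $\sqrt\kappa$ dependence is attained by methods with explicit momentum [14], [15], and varying the step size attains about $\kappa^{0.79}$ [16]. We leave the update rule and the step size fixed, and change only who uploads. Reusing a minibatch in consecutive steps has been explored experimentally for SGD [17].

### B. Research Objectives and Contributions

We assume convex smooth local losses, a strongly convex average, equal client weights and one exact gradient per upload. The contributions are as follows.

- **An accelerating policy.** We introduce Retention Scheduling. If $K\ge\kappa$ and $\min\{N,pK\}$ exceeds a constant, it needs $O(K/N+1/p+\sqrt{\kappa/p})$ rounds, times a logarithm. The result holds for finite networks, heterogeneous clients and a hard channel limit.
- **A converse for all stationary policies.** For large $\kappa$, in the large-network limit, no stationary data-independent policy beats $\sqrt{\kappa/p}$, whatever the bandwidth. This order is therefore optimal when $p\kappa\ge1$ and $N/K\ge\sqrt{p/\kappa}$.
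- **The cost of serving older clients first.** In the same limit, a policy whose upload probability is nondecreasing in age cannot beat $\kappa$. In the regime above it loses a factor of order at least $\sqrt{p\kappa}$.
- **A threshold for bursty links.** In large networks, Markov outages alone can give the $\sqrt\kappa$ rate if connected periods last more than $3/2$ rounds on average. They cannot improve on $\kappa$ if those periods are shorter.

The main difficulty in the upper bound is that a retained client is correlated with the model it has just changed. We remove this correlation by comparing the trajectory with a straight line fixed before the client was drawn. The potential contains a Bregman term in the spirit of [18]. The converses use a conformal map from robust control [19], [20], and extend the cycles of [11] to trajectories with a continuum of frequencies.

Section II describes the model, Section III states the results, and Section IV concludes. The proofs are in the Appendix.

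## II. System Model

A server and $K$ clients minimize

$$f(w)=\frac1K\sum_{k=1}^K f_k(w) \tag{1}$$

over $\mathbb R^d$ or any real Hilbert space. They run Algorithm 1, which is the first algorithm of [1] with one local step and exact gradients.

---

**Algorithm 1** FL with Stored Gradients

**Input:** step size $\eta>0$, model $w_0$, arbitrary stored vectors $g_{-1}^{(k)}$.

**for** $t=0,1,2,\dots$ **do**

1. The server sends $w_t$ to a set $S_t$ of connected clients.
2. It sets $g_t^{(k)}=\nabla f_k(w_t)$ for $k\in S_t$, and $g_t^{(k)}=g_{t-1}^{(k)}$ otherwise.
3. It updates

$$w_{t+1}=w_t-\frac\eta K\sum_{k=1}^K g_t^{(k)}. \tag{2}$$

---

As in [1], each link is connected with probability $p$, independently across clients and rounds. The server sees the link states and must keep $|S_t|\le N$. Section III-D treats Markov links instead. The *age* of a client is the number of rounds since its last upload.

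### A. Random and Age-Based Scheduling

Random Scheduling (RS) selects $N$ connected clients uniformly. Age-Based Scheduling (ABS) selects the $N$ oldest connected clients. Both select all connected clients if there are fewer than $N$.

### B. Retention Scheduling (RtS)

Fix an integer $R$ with $1\le R\le N/41$, and put $h=\lceil 8/\sqrt p\,\rceil$ and $\tau=2h$. Round $t$ has two parts.

1. A uniformly random set $P_t$ of $R$ connected clients uploads. If fewer are connected, $P_t$ contains all of them.
2. The clients in $P_{t-\tau}\cup\dots\cup P_{t-1}$ are *retained*, where $P_s=\emptyset$ for $s<0$. If at most $40R$ retained clients are connected, they all upload as well. Otherwise only $P_t$ uploads.

**Remark 1:** *RtS uses no information about the losses or gradients, apart from the tuning of $R$. It gives priority to recently served clients, which ABS ranks last.*

## III. Analysis

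### A. Preliminaries

*1) Assumptions:* The following condition is in force throughout.

**Assumption 1:** *Each $f_k$ is convex with an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex with minimizer $w^*$.*

Write $\kappa=L/\mu$ and

$$\Delta_0=L\|w_0-w^*\|^2+\frac1{LK}\sum_k\|g_{-1}^{(k)}-\nabla f_k(w^*)\|^2 .$$

If the initial vectors depend on earlier link states, $\Delta_0$ denotes a deterministic upper bound on this quantity. The letters $c,C,\kappa_0$ denote positive constants, which are absolute unless stated otherwise.

*2) Upload Patterns:* Let $\mathcal F_t$ contain all randomness through round $t$. Our upper bounds cover processes in which, for $t\ge1$, $S_t$ is the disjoint union of *new* uploads $P_t$ and *repeat* uploads $Q_t$. The parameters are an integer $R\ge1$, a number $M\ge1$, and integers $1\le h\le\tau\le Mh$. We require three properties.

- **(U1)** $P_t$ is independent of $\mathcal F_{t-1}$ and has a permutation-invariant law. Moreover, $|P_t|\le R$ and $\operatorname{Var}|P_t|\le MR$. The probability $b=\mathbb P(k\in P_t)$ does not depend on $t$ and is at least $R/(MK)$.
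- **(U2)** Every client in $Q_t$ uploaded in one of the rounds $\max\{0,t-\tau\},\dots,t-1$. Moreover, $|Q_t|\le MR$ and $\mathbb E[\,|Q_t|\mid\mathcal F_{t-1}]\le MR/\tau$.
- **(U3)** For $k\in P_u$, let $\ell_{k,u}$ be the largest $j\in\{0,\dots,\tau\}$ such that $k\in S_{u+j}$ and $k\notin P_{u+1}\cup\dots\cup P_{u+j}$. Given $\mathcal F_{u-1}$ and $k\in P_u$, this variable stochastically dominates a fixed variable $X$ with values in $\{0\}\cup\{h,\dots,\tau\}$.

The *lead* of the pattern is

$$\Lambda=\mathbb E\Big[\Big(X-\frac{h-1}2\Big)\mathbf 1\{X>0\}\Big]. \tag{3}$$

It is a lower bound on the mean time by which repeats advance a newly stored gradient.

*3) Parameter Staleness in Large Networks:* For the converses, consider a policy that does not depend on the data and has been running since the infinite past. We call it *stationary with profile* $q$ if $q$ is a probability distribution on $\{0,1,\dots\}$ with the following property. For every $t$ and $s$, the fraction of clients of age $s$ after round $t$ tends to $q_s$ in probability as $K\to\infty$.

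The profile is nonincreasing. The probability of uploading $s$ rounds after the last upload, given no upload in between, is $\chi_s=1-q_s/q_{s-1}$, defined when $q_{s-1}>0$. With independent links, the law of large numbers gives $\chi_s\le p$.

Take $f_k=f$ for all $k$, and fill the store along any bounded past $(w_t)_{t\le0}$. By induction on $t$, the iterates converge in probability as $K\to\infty$ to the solution of

$$w_{t+1}=w_t-\eta\sum_{s\ge0}q_s\nabla f(w_{t-s}),\qquad t\ge0. \tag{4}$$

We say that $(q,\eta)$ *achieves the exponent* $\theta>0$ if $\|w_t-w^*\|=O(e^{-\theta t})$ in (4) for every bounded past and every $L$-smooth, $\mu$-strongly convex $f$ on a Hilbert space. The implied constant may depend on the instance. Thus $1/\theta$ is the number of rounds per constant-factor reduction of the error. A guarantee that holds uniformly for all large $K$ passes to this limit.

### B. Convergence Analysis

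All our upper bounds follow from one lemma.

**Lemma 1:** *Suppose that (U1)–(U3) hold with $\Lambda>1/2$. There are $\xi\in(0,1)$ and $C$, depending only on $M$ and $\Lambda$, such that if*

$$b\tau\le\xi^2,\qquad \eta L\le\xi^2R,\qquad \eta bL\tau^2\le\xi^2, \tag{5}$$

*then for every $t\ge0$,*

$$\mathbb E f(w_t)-f(w^*)\le C\Big(\frac{\eta L}b+\frac b{\eta L}\Big)\Delta_0\,e^{-\xi\min\{b,\eta\mu\}t}. \tag{6}$$

*Proof:* See Appendix A. □

Condition (5) allows step sizes far larger than $1/L$.

**Theorem 1:** *Run RtS with $1\le R\le c\min\{N,pK\}$ and $\eta\le(c/L)\min\{R,pK/R\}$. Then (6) holds with absolute constants and $R/(2K)\le b\le R/K$.*

*In particular, let $K\ge\kappa$ and $\min\{N,pK\}\ge C$. Choose $R=\lfloor c\min\{N,pK,K\sqrt{p/\kappa}\}\rfloor$ and $\eta=cR/(K\mu)$. Then $\mathbb Ef(w_T)-f(w^*)\le\varepsilon$ whenever*

$$T\ge C\Big(\frac KN+\frac1p+\sqrt{\frac\kappa p}\Big)\log\Big(2+\frac{\kappa\Delta_0}\varepsilon\Big). \tag{7}$$

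*Proof:* See Appendix B. □

Any policy needs order $K/N+1/p$ rounds just to hear from half of the clients. For constant $p$ and $N\ge K/\sqrt\kappa$, the factor before the logarithm is $O(\sqrt\kappa)$. This is the best dimension-free order for first-order methods that query one model per round [14].

**Remark 2:** *With perfect links, it suffices to draw $R$ clients per round and use each batch in two consecutive rounds. Then $h=\tau=1$ and $\Lambda=1-R/K$. For large $\kappa$, $K\ge\kappa$, and $R$ a small multiple of $K/\sqrt\kappa$, Lemma 1 shows that minibatch SAG becomes an accelerated method when every batch is used twice.*

### C. Limits of Stationary Scheduling

The factor $p^{-1/2}$ in (7) cannot be removed by another stationary policy.

**Theorem 2:** *Let $\kappa\ge\kappa_0$, and let links be independent with reliability $p$. For every stationary policy, bandwidth and step size, an achieved exponent satisfies*

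$$\theta\le C\sqrt{p/\kappa}. \tag{8}$$

*Proof:* See Appendix C. □

**Corollary 1:** *Let $\kappa\ge\kappa_0$, $p\kappa\ge1$ and $N/K\ge\sqrt{p/\kappa}$. The supremum of the exponents achieved by stationary policies and constant step sizes is $\Theta(\sqrt{p/\kappa})$, and RtS attains this order.*

*Proof:* See Appendix B. □

Next, any improvement on gradient descent beyond a constant factor requires a preference for younger clients.

**Theorem 3:** *Let $\kappa\ge\kappa_0$. If a stationary policy has nondecreasing $\chi_s$, then for every step size an achieved exponent satisfies $\theta\le C/\kappa$.*

*Proof:* See Appendix C. □

Under RS and ABS, given the past, an older client is at least as likely to be served as a younger one. Theorem 3 therefore covers RS and every stationary profile of ABS. By Corollary 1, scheduling can still matter greatly when $p$ is small, as long as $p\kappa$ is large.

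### D. Federated Learning over Bursty Links

Now let the links be independent two-state Markov chains in steady state. A disconnected link connects with probability $b>0$, and a connected link fails with probability $r>0$. The mean burst length is $1/r$. Every connected client uploads, with no scheduler or channel limit.

**Theorem 4:** *The following statements hold with constants that depend only on $r$.*

*(a) Suppose that $1/r>3/2$. Let $b=c/\sqrt\kappa$, $\eta=cb/\mu$, $T\ge1$ and $\delta\in(0,1/2]$. If $K\ge\max\{\kappa,\,C\sqrt\kappa\log(T/\delta)\}$, then with probability at least $1-\delta$,*

$$f(w_T)-f(w^*)\le\frac{C\kappa\Delta_0}\delta\,e^{-T/(C\sqrt\kappa)}. \tag{9}$$

*(b) Suppose that $1/r<3/2$ and $\kappa\ge\kappa_0$. For every $b$ and $\eta$, an achieved exponent satisfies $\theta\le C/\kappa$.*

*Proof:* See Appendix D. □

With perfect links and full participation, Algorithm 1 is gradient descent and its best exponent has order $1/\kappa$. The links in part (a) work for only an $O(\kappa^{-1/2})$ fraction of the time, yet give an exponent of order $\kappa^{-1/2}$.

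## IV. Conclusion

For strongly convex FL with stored exact gradients, the pattern of uploads can provide acceleration without momentum. In large networks with enough bandwidth, large $\kappa$ and $p\kappa\ge1$, the best stationary policy needs order $\sqrt{\kappa/p}$ rounds per constant-factor gain. Policies that serve older clients first need at least order $\kappa$.

The converses concern the update (2) in the large-network limit. They do not cover fixed finite networks, time-varying profiles or gradient-dependent policies. Gradient noise, multiple local steps and the critical burst length $3/2$ remain open.

## Appendix

### A. Proof of Lemma 1

Here $C$ depends only on $M$ and $\Lambda$, and $\xi$ is chosen small at the end. By replacing $X$ with zero with a suitable probability, we may assume $\Lambda\le1$. Then $\mathbb P(X>0)\le2/h\le2M/\tau$.

We use the standard inequalities for a convex $L$-smooth function $F$:

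$$\frac{\|\nabla F(w')-\nabla F(w)\|^2}{2L}\le F(w')-F(w)-\langle\nabla F(w),w'-w\rangle\le\frac L2\|w'-w\|^2. \tag{10}$$

Put $\alpha=\eta b$, so that $\alpha L\tau^2\le\xi^2$. Define

$$G_t=\frac1K\sum_kg_t^{(k)},\quad v_t=w_{t+1}-w_t=-\eta G_t,\quad a_t=v_t-v_{t-1},$$

$$x_t=w_t-w^*,\quad\gamma_t=\nabla f(w_t),\quad\varphi_t=f(w_t)-f(w^*).$$

If the last upload of client $k$ through round $t$ was in round $s\ge0$, let

$$d_t^{(k)}=f_k(w^*)-f_k(w_s)+\langle\nabla f_k(w_s),x_s\rangle .$$

If it has not uploaded, let $d_t^{(k)}=\|g_{-1}^{(k)}-\nabla f_k(w^*)\|^2/(2L)$. In both cases $\|g_t^{(k)}-\nabla f_k(w^*)\|^2\le2Ld_t^{(k)}$. Let $d_t$ be the average of these numbers.

For $k\in Q_t$ with previous upload in round $t-s$, put

$$y_{k,t}=\nabla f_k(w_t)-\nabla f_k(w_{t-s}),\qquad m_{k,t}=\frac{\langle y_{k,t},w_t-w_{t-s}\rangle}s\ge\frac{\|y_{k,t}\|^2}{L\tau}.$$

For $t\ge1$, we track the nonnegative quantities

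$$Z_t=\varphi_t+d_{t-1}+\frac{\|v_{t-1}\|^2}\alpha,\qquad A_t=\frac{\|a_t\|^2}\alpha,\qquad E_t=\frac{\|a_t+\alpha\gamma_t\|^2}\alpha,$$

$$D_t=\langle\gamma_t,v_{t-1}\rangle-\varphi_t+\varphi_{t-1},\qquad W_t=\frac1{bK}\sum_{k\in Q_t}m_{k,t}.$$

By (10),

$$\|\gamma_t\|^2\le2L\varphi_t,\qquad\|\gamma_t-\gamma_{t-1}\|^2\le2LD_t,\qquad|\varphi_t-\varphi_{t-1}|\le\frac{2\xi}\tau Z_t. \tag{11}$$

*1) Sampling Noise:* Let $U_t=K^{-1}\sum_{k\in Q_t}y_{k,t}$ and

$$n_t=\frac1K\sum_k\big(\mathbf 1\{k\in P_t\}-b\big)\big(\nabla f_k(w_t)-g_{t-1}^{(k)}\big).$$

Then $\mathbb E[n_t\mid\mathcal F_{t-1}]=0$ and

$$a_t=-\alpha\gamma_t-bv_{t-1}-\eta n_t-\eta U_t. \tag{12}$$

By permutation invariance, the covariance matrix of the indicators has eigenvalue $\operatorname{Var}|P_t|/K\le M^2b$ on constant vectors. Its other eigenvalues are equal, and hence at most $2b$. Therefore

$$\mathbb E[\|n_t\|^2\mid\mathcal F_{t-1}]\le\frac{Cb}{K^2}\sum_k\|\nabla f_k(w_t)-g_{t-1}^{(k)}\|^2\le\frac{CbL}K(\varphi_t+d_{t-1}).$$

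Since $|Q_t|\le MR\le M^2bK$, the Cauchy–Schwarz inequality gives $\|U_t\|^2\le M^2b^2L\tau W_t$. Together with (5) and (12), these bounds imply

$$\mathbb EE_t\le C\xi^2\,\mathbb E[bZ_t+W_t]. \tag{13}$$

*2) A Potential:* From (12),

$$\mathbb E\Big[\varphi_t-\varphi_{t-1}+\frac{\|v_t\|^2-\|v_{t-1}\|^2}{2\alpha}\Big]=\mathbb E\Big[\frac{A_t}2-D_t-\frac{b\|v_{t-1}\|^2}\alpha-\frac{\langle U_t,v_{t-1}\rangle}b\Big]. \tag{14}$$

Let $\Pi_t=d_t-\langle G_t,x_t\rangle+b\|x_t\|^2/(2\eta)$. Expanding gives

$$\Pi_t-\Pi_{t-1}\le\big\{d_t-d_{t-1}-\langle G_t-G_{t-1},x_t\rangle\big\}+\frac{b\|v_{t-1}\|^2}\alpha-b\langle G_{t-1},x_t\rangle .$$

A repeat with previous upload in round $t-s$ contributes to the braces

$$-\frac1K\big(f_k(w_t)-f_k(w_{t-s})-\langle\nabla f_k(w_{t-s}),w_t-w_{t-s}\rangle\big)\le0 .$$

By (U1), the new uploads contribute $b(-\varphi_t-d_{t-1}+\langle G_{t-1},x_t\rangle)$ in conditional expectation. Now define

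$$\Psi_t=2\varphi_t+\frac{\|v_t\|^2}\alpha+\Pi_t=2\varphi_t+d_t+\frac{\|v_t\|^2+\|v_t+bx_t\|^2}{2\alpha}.$$

Adding twice (14) to the bound on $\Pi_t-\Pi_{t-1}$ yields

$$\mathbb E[\Psi_t-\Psi_{t-1}]\le\mathbb E\Big[A_t-bZ_t-2D_t-\frac2b\langle U_t,v_{t-1}\rangle\Big]. \tag{15}$$

Let $V_t=\sum_i\|a_i\|$ and $\bar A_t=\tau^{-1}\sum_iA_i$, where $i$ runs from $\max\{1,t-\tau\}$ to $t-1$. Both are $\mathcal F_{t-1}$-measurable, and $LV_t^2\le\xi^2\bar A_t$.

For a repeat in round $t$, the vector $(w_t-w_{t-s})/s$ is the average of $v_{t-s},\dots,v_{t-1}$. It is therefore within $V_t$ of $v_{u-1}$ whenever $\max\{1,t-\tau\}\le u\le t$. For every such $u$,

$$|\langle y_{k,t},v_{u-1}\rangle-m_{k,t}|\le\sqrt{L\tau m_{k,t}}\,V_t\le\xi(m_{k,t}+\tau\bar A_t). \tag{16}$$

Also, (U2) gives

$$\frac1{bK}\mathbb E\big[|Q_t|\,\tau\bar A_t\big]\le M^2\,\mathbb E\bar A_t. \tag{17}$$

Taking $u=t$ in (16) turns (15) into

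$$\mathbb E[\Psi_t-\Psi_{t-1}]\le\mathbb E\big[A_t-bZ_t-2(D_t+W_t)+C\xi(W_t+\bar A_t)\big]. \tag{18}$$

It remains to show that $2(D_t+W_t)$ outweighs $A_t$ on average. Fix $T$, and put $\theta=\xi\min\{b,\eta\mu\}$ and $\rho=e^\theta$. Note that $\theta\tau\le\xi^2$. For a sequence $Y_t$, write $[Y]=\sum_{t=1}^T\rho^t\mathbb EY_t$. Set

$$Z^*=\max_{1\le t\le T}\rho^t\mathbb EZ_t,\qquad\mathcal T=[A]+[D]+[W]+b[Z]+Z^* .$$

We have $[\bar A]\le C[A]$, and $[E]\le C\xi^2\mathcal T$ by (13).

*3) Removing the Selection Bias:* Fix $u\ge1$ and consider the line $\bar w_j=w_u+jv_{u-1}$. Define

$$\sigma_{u,j}^{(k)}=\begin{cases}f_k(w_u)-f_k(w_{u-1}),&0\le j<h,\\[2pt] \big(f_k(\bar w_j)-f_k(\bar w_{j-h})\big)/h,&h\le j\le\tau .\end{cases}$$

These slopes are $\mathcal F_{u-1}$-measurable. By convexity, they are nondecreasing in $j$. Let $\sigma_{u,j}$ be their average over $k$.

For $k\in P_u$, write $\ell=\ell_{k,u}$. Call the uploads of $k$ in rounds $u+1,\dots,u+\ell$ its *episode*. They are all repeats, and different episodes are disjoint. We claim that

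$$\sum_{t\in\text{episode}}\big((1+\xi)m_{k,t}+C\xi\tau\bar A_t\big)\ge\sigma_{u,\ell}^{(k)}-\langle\nabla f_k(w_u),v_{u-1}\rangle. \tag{19}$$

If $\ell<h$, the right side is nonpositive by convexity. If $\ell\ge h$, apply (10) around $w_{u+\ell}$, bounding $f_k(\bar w_\ell)$ above and $f_k(\bar w_{\ell-h})$ below. This gives

$$\sigma_{u,\ell}^{(k)}\le\langle\nabla f_k(w_{u+\ell}),v_{u-1}\rangle+\frac L{2h}\|w_{u+\ell}-\bar w_\ell\|^2 .$$

Since $\|w_{u+\ell}-\bar w_\ell\|\le\tau V_{u+\ell}$, the last term is at most $M\xi^2\tau\bar A_{u+\ell}$. The increments $y_{k,t}$ in the episode sum to $\nabla f_k(w_{u+\ell})-\nabla f_k(w_u)$. Applying (16) to each of them proves (19).

Multiply (19) by $\rho^u/(bK)$, sum over $k\in P_u$ and $1\le u\le T-\tau$, and take expectations. On the left, use disjointness, $\rho^u\le\rho^t$ and (17). On the right, use (U1), (U3) and the monotonicity of the slopes. With $\pi_j=\mathbb P(X=j)$ and $\varphi'_t=\varphi_t-\varphi_{t-1}$, we obtain

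$$[D]+[W]+C\xi\mathcal T\ge\sum_{u=1}^{T-\tau}\rho^u\sum_{j=h}^\tau\pi_j\,\mathbb E[\sigma_{u,j}-\varphi'_u]. \tag{20}$$

*4) The Gain from the Lead:* The deviation from the line is

$$e_j=w_{u+j}-\bar w_j=\sum_{i=0}^{j-1}(j-i)a_{u+i}.$$

For $j\ge h$, (10) gives

$$h\sigma_{u,j}\ge\varphi_{u+j}-\varphi_{u+j-h}-\langle\gamma_{u+j},e_j\rangle+\langle\gamma_{u+j-h},e_{j-h}\rangle-\frac L2\|e_{j-h}\|^2 .$$

Put $\hat V=\sum_{i=0}^{\tau-1}\|a_{u+i}\|$ and $\hat\Gamma=\sum_{i=1}^\tau\|\gamma_{u+i}-\gamma_{u+i-1}\|$. In the two inner products, replace the gradient multiplying $a_{u+i}$ by $\gamma_{u+i}$. The total change is at most $2\tau\hat\Gamma\hat V$.

Let $H_u=\sum_{t=u}^{u+\tau}(A_t+D_t)$. By (11) and Cauchy–Schwarz, $\hat\Gamma\hat V\le\xi H_u$ and $L\tau\hat V^2\le\xi^2H_u$. Since $\|e_{j-h}\|\le\tau\hat V$ and $\tau\le Mh$,

$$\sigma_{u,j}-\varphi'_u\ge\frac1h\sum_{i=j-h+1}^j(\varphi'_{u+i}-\varphi'_u)-\sum_{i=0}^{j-1}\frac{\min\{h,j-i\}}h\langle\gamma_{u+i},a_{u+i}\rangle-C\xi H_u. \tag{21}$$

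We insert the three terms of (21) into (20) in turn.

*First term.* In $\sum_u\rho^u(\varphi'_{u+i}-\varphi'_u)$, the coefficient of $\varphi'_t$ has magnitude at most $\theta\tau\rho^t$, except at no more than $2\tau$ indices. At those indices it is at most $\rho^t$. By (11), the contribution is at least $-C\xi(b[Z]+Z^*)$.

*Second term.* The weights $\min\{h,j-i\}/h$ sum to $j-(h-1)/2$. After multiplication by $\pi_j$, their total is $\Lambda$. Moreover,

$$-\langle\gamma_t,a_t\rangle\ge A_t-\sqrt{A_tE_t}\ge(1-\xi)A_t-E_t/\xi .$$

For each $i$, the indices $u+i$ miss at most $\tau$ elements of $\{1,\dots,T\}$. Since $A_t\le4\alpha L\varphi_t+2E_t$, the missing elements contribute at most $4\xi^2Z^*+2[E]$ to $[A]$. Also, $(1-\xi^2)\rho^{u+i}\le\rho^u\le\rho^{u+i}$. The second term thus contributes at least $\Lambda[A]-C\xi\mathcal T$.

*Third term.* Since $\sum_{j\ge h}\pi_j\le2M/\tau$, the contribution is at least $-C\xi([A]+[D])$.

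Altogether,

$$[D]+[W]\ge\Lambda[A]-C\xi\mathcal T. \tag{22}$$

The bound on the missing indices also proves (22) when $T\le\tau$.

*5) Summation:* We have $v_{t-1}+bx_{t-1}=(1-b)v_{t-1}+bx_t$ and $\|x_t\|^2\le2\varphi_t/\mu$. With (11), these give $\Psi_{t-1}\le C(1+b/(\eta\mu))Z_t$. Hence $\theta\Psi_{t-1}\le C\xi bZ_t$.

Multiply (18) by $\rho^t$, sum over $t$, and use (22):

$$\rho^T\mathbb E\Psi_T\le\mathbb E\Psi_0-b[Z]-\Big(2-\frac1\Lambda\Big)([D]+[W])+C\xi\mathcal T .$$

For small $\xi$, (22) also gives $\mathcal T\le C([D]+[W]+b[Z]+Z^*)$. Because $\Lambda>1/2$, a sufficiently small $\xi$ leaves

$$\rho^T\mathbb E\Psi_T\le\mathbb E\Psi_0+C\xi Z^* .$$

Since $Z_t\le\Psi_t+2\Psi_{t-1}$, we have $Z^*\le C\max_{0\le t\le T}\rho^t\mathbb E\Psi_t$. The last display holds for every horizon, so for small $\xi$ this maximum is at most $2\mathbb E\Psi_0$.

Finally, $d_0\le\Delta_0/2$ and $\|G_0\|^2\le2Ld_0$ imply $\Psi_0\le C(\eta L/b+b/(\eta L))\Delta_0$. As $2\varphi_t\le\Psi_t$, (6) follows. □

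### B. Proofs of Theorem 1 and Corollary 1

We verify (U1)–(U3) with $Q_t=S_t\setminus P_t$ and $M=324$. Note that $h\ge8$, $ph^2\ge64$ and $\tau\le18/\sqrt p$.

The size of $P_t$ is $\min\{R,\mathrm{Bin}(K,p)\}$. For $R\le pK/8$, Chebyshev's inequality gives $\mathbb P(|P_t|<R)\le4/(pK)\le1/(2R)$. Thus $b\ge R/(2K)$ and $\operatorname{Var}|P_t|\le R/2$, which proves (U1).

There are at most $\tau R$ retained clients. Hence $\mathbb E[\,|Q_t|\mid\mathcal F_{t-1}]\le p\tau R\le324R/\tau$. Also $|Q_t|\le40R$, which proves (U2).

Let $k\in P_u$. With probability at least $\min\{1,ph\}/2$, it is connected in one of the rounds $u+h,\dots,u+2h$. In the first such round, the expected number of other connected retained clients is at most $18R$. By Markov's inequality, $k$ is then served with probability at least $1/2$. It therefore uploads in that interval with probability at least $\min\{1,ph\}/4\ge2/h$.

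For small $c$, the probability that $k\in P_{u+1}\cup\dots\cup P_{u+2h}$ is at most $2hb\le1/(2h)$. So $\ell_{k,u}\ge h$ with conditional probability at least $3/(2h)$. Let $X=h$ with probability $3/(2(h+1))$, and $X=0$ otherwise. Then (U3) holds with $\Lambda=3/4$.

The restrictions on $R$ and $\eta$ imply (5), so Lemma 1 applies. For the particular choice in the theorem, $R\ge1$ because $K\sqrt{p/\kappa}\ge\sqrt{pK}$. The step size is admissible because $\kappa\le K$ and $R^2\kappa\le pK^2$. In (6), the exponent has order $R/K$ and the prefactor is at most $C\kappa\Delta_0$. This proves (7).

For Corollary 1, take $R=\lfloor cK\sqrt{p/\kappa}\rfloor$, and let $\eta$ be a small fixed multiple of $\sqrt{p/\kappa}/\mu$. Run RtS from the infinite past. As $K\to\infty$, the cap binds in a given round with vanishing probability, and the law of large numbers gives a stationary profile.

Early repeats may now refer to negative rounds, so we apply Appendix A from round $\tau$ in place of round $0$. The only change is that the first averages $\bar A_t$ also contain $A_1,\dots,A_\tau$. This adds $C\sum_{i\le\tau}\mathbb EA_i$ to the initial potential $\mathbb E\Psi_\tau$. For a bounded past, both are bounded independently of $K$. Letting $K\to\infty$ and using Fatou's lemma shows that (4) achieves an exponent $c\sqrt{p/\kappa}$. Theorem 2 gives the matching bound. □

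### C. Proofs of Theorems 2 and 3

From now on, $\alpha=\eta q_0$. Let $Y\ge1$ be the gap between uploads, defined by $\mathbb P(Y>s)=q_s/q_0$. Its hazard is $\chi_s$ and its mean is $1/q_0$. Put $\hat q(\zeta)=\sum_sq_s\zeta^s$ and $\Phi(\zeta)=\mathbb E\zeta^Y$. Since $(1-\zeta)\hat q=q_0(1-\Phi)$, we can define

$$\lambda(\zeta)=\frac{\zeta-1}{\eta\zeta\hat q(\zeta)}=\frac{2-\zeta-\zeta^{-1}}{\alpha(1-\Phi(\zeta))}. \tag{23}$$

The sequence $w_t=\zeta^{-t}$ solves (4) if its gradients are $\lambda(\zeta)w_t$.

**Lemma 2:** *If $\kappa\ge8$ and $\theta$ is achieved, then $\lambda(\zeta)\notin[\mu,L]$ for $|\zeta|<1$. Moreover,*

$$\alpha L\le5,\qquad\theta\le6\eta\mu,\qquad\theta^2\le6\alpha\mu. \tag{24}$$

*Proof:* Take $f(w)=\lambda_0w^2/2$ with $\lambda_0\in[\mu,L]$, $w_0=1$, and $w_t=0$ for $t<0$. By (4),

$$\sum_{t\ge0}w_t\zeta^t=\frac1{1-\zeta+\eta\lambda_0\zeta\hat q(\zeta)}=\frac1{(1-\zeta)(1-\lambda_0/\lambda(\zeta))}.$$

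The left side is analytic for $|\zeta|<e^\theta$. Hence $\hat q$ and $\lambda$ extend meromorphically to this disc, where $\lambda$ omits $[\mu,L]$. The function

$$H=\sqrt{(\mu-\lambda)/(L-\lambda)}$$

is therefore analytic there, with positive real part.

We have $H(0)=1$ and $H'(0)=-\alpha(L-\mu)/2$. Carathéodory's inequality $|H'(0)|\le2$ gives $\alpha L\le5$.

Next, $\lambda(1)=0$, so $H(1)=\kappa^{-1/2}$. In this disc, the Harnack ratio between the points $e^{-\theta}$ and $1$ is at most $(1+e^{-\theta})^2/(1+e^{-2\theta})\le2$. Thus $y=-\lambda(e^{-\theta})>0$ satisfies $(\mu+y)/(L+y)\le4/\kappa$, which gives $y\le6\mu$. The two expressions in (23) give $y\ge\theta/\eta$ and $y\ge\theta^2/\alpha$. □

Write $\lambda_\omega=\lambda(e^{-i\omega})$ and

$$\Gamma(\omega)=\operatorname{Re}\lambda_\omega-\mu-\frac{|\lambda_\omega-\mu|^2}{L-\mu}.$$

**Lemma 3:** *Let $\nu$ be a nonzero finite measure on $(0,\pi)$ for which $\lambda_\omega$ is essentially bounded. No positive exponent is achieved if, for every integer $n\ge1$,*

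$$\int\Gamma(\omega)(1-\cos n\omega)\,d\nu\ge\Big|\int\operatorname{Im}\lambda_\omega\,\sin n\omega\,d\nu\Big|. \tag{25}$$

*Proof:* We use the following extension theorem [21]. Suppose that values $F(x)$ and vectors $G(x)$ on a subset of a Hilbert space satisfy

$$F(x)-F(y)-\langle G(y),x-y\rangle\ge\frac{\|G(x)-G(y)\|^2}{2L'}$$

for all $x,y$ in the subset. Then they are the values and gradients of a convex $L'$-smooth function on the whole space.

Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space. Put $w_t(\omega)=e^{i\omega t}$, $F(w_t)=0$ and $G(w_t)=(\lambda_\omega-\mu)w_t$ for $t\in\mathbb Z$. With $L'=L-\mu$, the conditions for the pairs $(w_{t\pm n},w_t)$ are exactly (25).

Add $\mu\|w\|^2/2$ to the extension. The result is an admissible $f$ with $\nabla f(w_t)=\lambda_\omega w_t$. The bounded sequence $w_t$ solves (4), and $\|w_{t+1}-w_t\|$ is a positive constant. □

We now average over a band of frequencies. Write $1-\Phi(e^{-i\omega})=\mathcal R(\omega)+i\mathcal I(\omega)$, where

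$$\mathcal R(\omega)=\mathbb E[1-\cos\omega Y],\qquad\mathcal I(\omega)=\mathbb E\sin\omega Y .$$

**Lemma 4:** *Fix $\delta\in(0,1/2]$. Suppose that $\kappa\ge\kappa_0(\delta)$ and that a positive exponent is achieved. Let*

$$\omega_0=\frac{\delta\sqrt{\alpha L}}{100},\qquad I=\Big[\frac{\omega_0}2,\frac{5\omega_0}2\Big],\qquad B=\{\omega\in I:\mathcal R(\omega)<\delta\}.$$

*Then $\mathcal I\ge0$ on $I\setminus B$. With $|B|$ the Lebesgue measure of $B$,*

$$\frac{\delta\omega_0^2}{80}\le|B|+\mathbb E\min\Big\{\omega_0,\frac4{\omega_0Y^2}\Big\}. \tag{26}$$

*Proof:* By (24), $\omega_0<1/80$. Take $\omega\in I\setminus B$ and $\zeta=e^{-x-i\omega}$ with $0\le x\le2\omega$. For $a\in[0,1]$, we have $1-a\cos\phi\ge(1-\cos\phi)/2$. Hence $\operatorname{Re}(1-\Phi(\zeta))\ge\delta/2$, while $|1-\Phi(\zeta)|\le2$.

The numerator $2-\zeta-\zeta^{-1}$ equals $(\omega-ix)^2$ up to a relative error below $1/100$. For large $\kappa$, (23) therefore gives

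$$200\mu\le\frac{\omega_0^2}{16\alpha}\le|\lambda(\zeta)|\le\frac{75\omega_0^2}{\alpha\delta}\le\frac L{200}. \tag{27}$$

Suppose that $\mathcal I(\omega)<0$. Then $\arg\lambda>0$ at $x=0$. At $x=2\omega$, the numerator has argument below $-\pi/2$, so the continuous branch of $\arg\lambda$ is negative. In between, $\lambda$ is positive real. By (27), this contradicts Lemma 2. Thus $\mathcal I\ge0$ on $I\setminus B$.

Next, let

$$J=\{\omega\in[\omega_0,2\omega_0]\setminus B:\ \mathcal I(\omega)\le\delta\omega_0/10\}.$$

We show that $|J|<\omega_0/2$. Suppose otherwise. On $J$ we have $|\arg\lambda_\omega|\le\omega_0/10$. With (27), this gives $\Gamma\ge0.9|\lambda_\omega|$ and $|\operatorname{Im}\lambda_\omega|\le\omega_0\Gamma/9$.

For $n\ge1$, consider the $\omega\in[\omega_0,2\omega_0]$ for which $n\omega$ is at distance less than $\omega_0$ from $2\pi\mathbb Z$. There are none if $2n\omega_0\le\pi$. Otherwise their measure is at most

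$$\Big(\frac{n\omega_0}{2\pi}+2\Big)\frac{2\omega_0}n\le3\omega_0^2\le\frac{\omega_0}4 .$$

The mean $z_n$ of $1-\cos n\omega$ over $J$ is therefore at least $(1-\cos\omega_0)/2\ge\omega_0^2/5$. The mean of $|\sin n\omega|$ is at most $\sqrt{2z_n}$, and $z_n\ge(\omega_0/9)\sqrt{2z_n}$. Thus $d\nu=\mathbf 1_J\,d\omega/\Gamma$ satisfies (25), contradicting Lemma 3.

If $|B|>\omega_0/4$, then (26) is immediate. Otherwise $\mathcal I>\delta\omega_0/10$ on a subset of $[\omega_0,2\omega_0]$ of measure at least $\omega_0/4$. The tent function

$$\psi(\omega)=\max\{0,\,1-|\omega-3\omega_0/2|/\omega_0\}$$

is supported on $I$ and is at least $1/2$ on that subset. Since $\mathcal I\ge-1$ on $B$, we get $\int\psi\mathcal I\ge\delta\omega_0^2/80-|B|$. On the other hand,

$$\Big|\int\psi(\omega)\sin n\omega\,d\omega\Big|\le\frac{4\sin^2(n\omega_0/2)}{\omega_0n^2}\le\min\Big\{\omega_0,\frac4{\omega_0n^2}\Big\}.$$

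Averaging over $n=Y$ proves (26). □

Comparison with an integral gives

$$\sum_{n\ge1}\min\{\omega_0,4/(\omega_0n^2)\}\le4. \tag{28}$$

*Proof of Theorem 2:* Take $\delta=1/2$. Since $\chi_s\le p$, we have $\mathbb P(Y=s)\le p$ for all $s$. By (28), the expectation in (26) is at most $4p$. On $B$ we have $|\Phi(e^{-i\omega})|>1/2$, so Parseval's identity gives

$$|B|\le4\int_0^\pi|\Phi(e^{-i\omega})|^2d\omega=4\pi\sum_s\mathbb P(Y=s)^2\le4\pi p .$$

Hence $\alpha L\le Cp$. The bound $\theta^2\le6\alpha\mu$ now proves (8). □

*Proof of Theorem 3:* Take $\delta=10^{-6}$ and put $m=\mathbb EY$. By (24), it suffices to bound $\eta L$ by an absolute constant. Suppose that $\eta L$ exceeds a sufficiently large one. Then $\omega_0^2m=\delta^2\eta L/10^4$ is large, and so is $\omega_0m$.

A nondecreasing hazard gives $m\le s-1+1/\chi_s$. Thus $\mathbb P(Y=s)\le2/m$ for $s\le m/2$. By (28), the expectation in (26) is at most $8/m+16/(\omega_0m^2)\le9/m$. If $B$ is empty, (26) bounds $\omega_0^2m$ by a constant, which is a contradiction.

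So take $\omega\in B$, and define the windows $J_j=\{s\ge1:|\omega s-2\pi j|\le1/10\}$ for $j\ge0$. By Markov's inequality, $Y$ lies outside all windows with probability at most $201\delta$.

For each window that $Y$ can reach, put $a_j=\mathbb P(Y\in J_j\mid Y\ge\min J_j)$. Let $J'_j$ be the block of $|J_j|$ integers directly after $J_j$. These blocks are disjoint and meet no window. Since the hazard is nondecreasing,

$$\mathbb P(Y\in J'_j)\ge(1-a_j)\,\mathbb P(Y\in J_j).$$

The windows with $a_j\le0.99$ therefore have total probability at most $100\cdot201\delta$. It follows that some window has $a_j>0.99$, and that the first such window has probability at least $0.96$.

Let $s_0=2\pi j/\omega$ be its center. We have $\omega_0s_0\ge4\pi$. Otherwise the window would lie below $13/\omega_0\le m/2$, and its probability would be at most $26/(\omega_0m)$.

Choose $\omega'\in[\omega_0/2,\omega_0]$ with $\omega's_0\equiv-\pi/2\pmod{2\pi}$. With probability at least $0.96$, we have $|\omega'Y-\omega's_0|\le1/5$. Hence $\mathcal R(\omega')>1/2$ and $\mathcal I(\omega')<0$. This contradicts Lemma 4. □

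### D. Proof of Theorem 4

*1) Long Bursts:* The link process can be generated as follows. In round $t$, draw a set $P_t^\circ$ containing each client independently with probability $b$. Keep each previously connected client independently with probability $1-r/(1-b)$. The connected set is the union of these two sets.

We couple this process with a truncated one. The assumption on $K$ ensures $bK\ge1$. Put $R=\lceil2bK\rceil$, and fix an integer $m\ge1/r$. Let $P_t$ be a uniform subset of $P_t^\circ$ of size $\min\{R,|P_t^\circ|\}$. Before the keeping step, reduce the previous upload set uniformly to size $mR$ if it is larger. Reduce $S_0$ in the same way.

The upload sets then have size at most $(m+1)R$. Truncation does not increase the variance of $|P_t^\circ|$. The inequality $(n-R)_+\le(n-bK)^2/(4bK)$ shows that it lowers the mean by at most $1/4$. So (U1) holds with a selection probability in $[3b/4,b]$.

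Given the past, each uploader makes a repeat upload in the next round with probability at least

$$\frac m{m+1}\Big(1-\frac r{1-b}\Big)(1-b).$$

Since $1-r>1/3$, this exceeds a fixed $s>1/3$ when $m$ is large and $c$ is small. Take $h=1$, and choose $\tau$ so that $\Lambda=\sum_{j=1}^\tau s^j>1/2$. Then (U1)–(U3) hold with $M=4m\tau$ and $\mathbb P(X\ge j)=s^j$ for $j\le\tau$.

The choices of $b$ and $\eta$ satisfy (5), because $K\ge\kappa$. By Lemma 1 and Markov's inequality, the truncated process satisfies (9) with probability at least $1-\delta/2$.

In the original process, the number of connected clients is $\mathrm{Bin}(K,b/(b+r))$ in every round. Chernoff's bound shows that a truncation occurs by round $T$ with probability at most $(2T+1)e^{-bK/3}\le\delta/2$. This proves (a).

*2) Short Bursts:* The profile is $q_0=b/(b+r)$ and $q_s=q_0r(1-b)^{s-1}$ for $s\ge1$. With $z=e^{i\omega}$, (23) becomes

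$$\lambda_\omega=\frac{2-2\cos\omega}\alpha\Big(1+\frac b{z-1}\Big)\frac z{z-1+b+r}. \tag{29}$$

Let $\xi>0$ be small, depending on $r$, and let $\kappa\ge\xi^{-3}$. Suppose that a positive exponent is achieved with $\eta L\ge\xi^{-3}$. Since $\alpha L\le5$, there is an integer $n$ for which $\omega=2\pi/n$ lies in $[\xi\sqrt{\alpha L}/2,\ \xi\sqrt{\alpha L}]$. Then $b\le2\alpha/\eta\le8\xi\omega^2$. Equation (29) gives

$$|\lambda_\omega|=\Theta(\xi^2L),\qquad\arg\lambda_\omega=\Big(1-\frac1r+O(\xi)\Big)\omega,\qquad\Gamma(\omega)=(1-O(\xi))|\lambda_\omega| .$$

Since $0\le1/r-1<1/2$, a small $\xi$ ensures $|\operatorname{Im}\lambda_\omega|\le\Gamma(\omega)\tan(\omega/2)$. As $\omega=2\pi/n$, every integer $j$ satisfies $1-\cos j\omega\ge\tan(\omega/2)|\sin j\omega|$. The point mass at $\omega$ thus satisfies (25), contradicting Lemma 3.

Therefore $\eta L<\xi^{-3}$, and (24) gives $\theta\le6\xi^{-3}/\kappa$. □
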